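# Threshold Equilibria and Persistent Miscoordination in the Gamma-Poisson Global Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all pure Bayesian Nash equilibria of the Global Game with a Gamma prior of integer shape, Poisson signals, a linear benefit, and activation cost $x^p$, where $p$ is a nonzero integer. The game has only threshold equilibria, for all values of the remaining parameters, if and only if the cost has infinite second moment. When that moment is finite and the signal rate tends to infinity, we obtain an explicit critical gain and a critical population size. Below either one, every equilibrium is of threshold type. Above both, there are strict equilibria that are not. For $|p|\le2$ we also determine a second, larger critical gain, which may be infinite. Below it, the probability that two agents act differently vanishes in every equilibrium. Above it, in populations larger than the critical size, this probability stays bounded away from zero in some strict equilibria.

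## I. Introduction

Cells that count molecules and machines that count photons must often decide whether to join a costly collective action. A common rule is to compare the count with a threshold. Vasconcelos and Touri [1] justified this rule by showing that a Global Game with a Gamma prior and Poisson observations has a Bayesian Nash equilibrium (BNE) in threshold policies.

Existence leaves open whether incentives force this behavior. We ask when every equilibrium of their game is a threshold equilibrium, and, if other equilibria exist, whether precise signals still make the agents agree. The two questions have different critical points.

### A. Global Games and Non-Monotone Equilibria

In the classical theory, with continuous signals and a fixed dominance region for each action, vanishing noise selects a unique equilibrium [3], [4]. Under monotonicity assumptions the extremal equilibria are monotone [5], which does not determine the shape of the others. Non-monotone equilibria are known to arise from congestion [6] and from information aggregation [7]. For Poisson signals, [1] and [2] establish threshold equilibria. Coordination efficiency is studied for Gaussian threshold policies in [8] and left as future work in [1].

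In the game of [1], the region where activation is dominant shrinks as the population grows. We use the familiar contagion argument, in its rank-belief form [9], to find the population size at which it stops working.

Our equilibria are built from intervals of counts. They resemble the bumps and periodic states of neural fields [10], [11], which are unstable in the excitatory continuum model of [11]. That a grid can sustain patterns absent from the continuum was observed in [12]. With Poisson signals the grid, the pull of the prior and the variation of the cost all act at the same order. Their balance produces our critical gains.

### B. Contributions

All results concern pure policies in the model of Section II, where the constants $G_1\le G_2\le G_3$ and the size $N^*(\lambda)$ are defined. Items 2 and 3 hold as $\lambda\to\infty$ with $k,p,g,\theta$ and $\varepsilon>0$ fixed.

1. Every BNE is of threshold type for all $g,\theta,\lambda,N$ if and only if $k+2p\le0$, that is, $\mathbf E[X^{2p}]=\infty$.
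2. Every BNE is of threshold type if $g\theta^p<G_1$ or $N\le(1-\varepsilon)N^*$. A strict non-threshold BNE exists if $g\theta^p>G_1$ and $N\ge(1+\varepsilon)N^*$.
3. Miscoordination vanishes, uniformly over populations and equilibria, if $g\theta^p<G_2$. It persists in some strict BNE if $g\theta^p>G_3$ and $N\ge(1+\varepsilon)N^*$. We prove that $G_2=G_3$ when $|p|\le2$.

### C. Notation

Intervals of counts are sets of integers. The standard normal density is $\phi$, and $Q(v)=\int_v^\infty\phi$. Positive constants $c,C$ may change from line to line. Asymptotic statements refer to sequences of games with $\lambda\to\infty$ and $k,p,g,\theta$ fixed. We pass to subsequences without comment. An estimate proved along every sequence holds uniformly.

### D. Organization

Section II describes the model, and Section III studies beliefs about an interval of counts. Section IV gives conditions that force threshold policies, and Section V shows that they are sharp. Section VI treats miscoordination and gives examples. Section VII concludes.

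## II. System Model

### A. State, signals and policies

There are $N\ge2$ agents. The state $X$ is Gamma distributed with shape $k\in\mathbb N$ and rate $\theta>0$. Given $X$, the signals $Y_i$ are independent Poisson variables with mean $\lambda X$. Agent $i$ chooses a set $S_i\subseteq\mathbb Z_{\ge0}$, plays $A_i=\mathbf 1(Y_i\in S_i)$, and receives
$$A_i\Big(\frac gN\sum_{j=1}^NA_j-X^p\Big),\qquad g>0,\quad p\in\mathbb Z\setminus\{0\}.$$
Set
$$q=\frac{\lambda+\theta}{2\lambda+\theta},\qquad r=1-q,\qquad \delta=q-r,\qquad \nu_\alpha(\ell)=\binom{\ell+\alpha-1}{\ell}q^\alpha r^\ell .$$
By conjugacy, as in [1], an agent who sees $y$ assigns probability $K(y,\ell)=\nu_{y+k}(\ell)$ to another agent seeing $\ell$. Its cost estimate is
$$\hat c(y)=\frac{\Gamma(y+k+p)}{\Gamma(y+k)(\lambda+\theta)^p},$$
with $\hat c(y)=\infty$ if $y+k+p\le0$. We will often use
$$\frac{\hat c(y+1)}{\hat c(y)}=1+\frac p{y+k},\qquad \frac{K(y+1,\ell)}{K(y,\ell)}=2q\Big(1+\frac{\ell-y-k}{2(y+k)}\Big).\tag{1}$$

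Every count has positive probability, so a BNE prescribes an optimal action at every count. The next proof is the usual positive-definiteness argument for threshold networks (cf. [13]).

**Lemma 1.** *In a BNE all agents use the same set.*

*Proof.* Let $f=\mathbf 1_{S_i}-\mathbf 1_{S_j}$. At count $y$, the benefit estimate of agent $i$ minus that of agent $j$ is $-(g/N)\sum_\ell K(y,\ell)f(\ell)$. Optimality gives $f(y)\sum_\ell K(y,\ell)f(\ell)\le0$. Averaging over $y$ yields $\mathbf E\big[\mathbf E[f(Y_1)\mid X]^2\big]\le0$. Hence the power series $\sum_yf(y)(\lambda x)^y/y!$ vanishes, and $f=0$. ∎

For a common set $S$, write $K(y,S)=\sum_{\ell\in S}K(y,\ell)$ and
$$u(y)=\frac1N+\Big(1-\frac1N\Big)K(y,S),\qquad F(y)=u(y)-\frac{\hat c(y)}g .$$
Then $S$ is a BNE if and only if $F\ge0$ on $S$ and $F\le0$ off $S$. It is *strict* if all these inequalities are strict. A BNE is finite if $p>0$ and cofinite if $p<0$.

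**Definition 1.** A *threshold equilibrium* is a BNE of the form $\emptyset$, $[0,\tau]$ or $[\tau,\infty)$. The *miscoordination* of $S$ is $\mathcal M(S)=\mathbf P(A_1\ne A_2)$.

A *component* of $S$ is a maximal interval, and a *band* is a bounded component. For a band $I=[a,b]$ put $B=b+1$ and $n=B-a$. Its *costly side* is the side of larger counts if $p>0$ and of smaller counts if $p<0$. The other side is its *cheap side*. Let $S^+$ and $S^-$ be the parts of $S$ on the costly and cheap sides, and let
$$(y_1,y_0)=(b,a-1)\ \text{ if }p>0,\qquad (y_1,y_0)=(a,B)\ \text{ if }p<0.$$
Thus $y_1$ is the costliest count of $I$, and $y_0$ is the inactive count adjacent to $I$ on the cheap side. In a non-threshold BNE the costliest component is a band with $y_0\ge0$. We call it the *leading band*.

### B. Critical values

For $w>0$ define
$$\kappa(w)=\int_0^w\phi,\qquad \Delta(w)=\phi(0)-\phi(w),\qquad h(w)=\frac{w\kappa(w)}{\Delta(w)},\qquad \beta(w)=\frac{\phi(w)}{\Delta(w)} .$$
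The function $\beta$ is decreasing and equals $1$ at $w_0=\sqrt{2\log2}$. Let $k_p=k-1$ if $p>0$ and $k_p=k$ if $p<0$. With the convention $0^p=\infty$ for $p<0$, put
$$G_1=\inf_{w>0}\frac{\big(k_p+ph(w)\big)_+^p}{\kappa(w)},\qquad G_2=\inf_{w>0}\frac{\big(k_p+ph(w)+\operatorname{sgn}(p)\beta(w)/2\big)_+^p}{\kappa(w)} .$$
Let $G_3$ be the second infimum restricted to $w>w_0$.

Since $\Delta(w)=\int_0^wv\phi(v)\,dv$ and $\phi$ decreases on $[0,w]$, we have $h\ge2=h(0^+)$. Therefore $G_1<\infty$ exactly when $k+2p>0$. In that case $G_1<G_2$, because finite infima above are attained.

The proofs use the *slack*
$$t(w)=\operatorname{sgn}(p)\big(\xi(w)-k_p-ph(w)\big),\qquad \xi(w)=\big(g\theta^p\kappa(w)\big)^{1/p}.$$
It is continuous and tends to $-\infty$ as $w\to\infty$. For $v\ge0$,
$$t(w)-v\quad\text{has the sign of}\quad g\theta^p-\frac{\big(k_p+ph(w)+\operatorname{sgn}(p)v\big)_+^p}{\kappa(w)}.\tag{2}$$

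Finally, the critical population size is
$$N^*=\frac{g(\lambda+\theta)^p\,\Gamma(k)}{\Gamma(k+p)}\ \text{ if }p>0,\qquad N^*=g\Big(\frac{4|p|\lambda\log\lambda}{\theta^2}\Big)^{|p|}\ \text{ if }p<0 .$$

## III. Beliefs About a Band and Their Structure

### A. Exact and asymptotic estimates

**Lemma 2.** *Fix $I=[a,b]$, let $P_\alpha=\nu_\alpha(I)$, and regard $q\in[1/2,1)$ as a free parameter.*

*(a) $0<\partial_q\log(P_{\alpha+1}/P_\alpha)\le1/q$.*

*(b) If $q=1/2$ and $a\ge1$, then $P_a=P_B$, and $P_{a+j}\ge P_{B+j}$ for all $j\ge0$.*

*(c) With $\pi(y)=(r/q)^y\,\Gamma(y+k)/y!$,*
$$B\pi(B)K(B,I)-a\pi(a)K(a,I)=\sum_{y\in I}\pi(y)(rk-\delta y)K(y,I).$$

*(d) For every set $A$, $|\nu_{\alpha+1}(A)-\nu_\alpha(A)|\le\sqrt{\nu_\alpha(A)/\alpha}$ and $|\partial_q\nu_\alpha(A)|\le\sqrt\alpha/(qr)$.*

The proof is in Appendix A. For large $\lambda$ we use
$$s(y)=\sqrt{2y},\qquad z(y)=s(y)-\frac{\theta y/\lambda-k}{s(y)},\qquad \gamma(v)=\frac1g\Big(\frac{v^2}{2\lambda}\Big)^p .$$
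Note that $\hat c(y)/g=\gamma(s(y))+O(1/\lambda)$ when $y\asymp\lambda$.

**Lemma 3.** *(a) Uniformly for $y\asymp\lambda$ and $m\ge0$,*
$$K(y,[m,\infty))=Q\big(s(m)-z(y)\big)+O(1/\lambda).\tag{3}$$

*(b) Suppose $y\asymp\lambda$ and $K(y,A)\to0$. Uniformly for $y'=y+O(\sqrt\lambda)$, we have $K(y',A)\to0$ and $K(y'+1,A)-K(y',A)=o(\lambda^{-1/2})$.*

*(c) Let $\bar y=4|p|\lambda^2\log\lambda/\theta^2$. For $c\lambda^2\le y\le C\bar y$, we have $K(y,(y,\infty))=\lambda^{-|p|y/\bar y+o(1)}$.*

The proof is in Appendix B.

### B. Isolated bands

The *width*, *center* and *deficit* of a band are
$$\omega=s(B)-s(a),\qquad \sigma=\frac{s(a)+s(B)}2,\qquad D=\gamma(\sigma)-\kappa(\omega).$$
We have $n=\sigma\omega$ exactly. The *gap* between $[a,b]$ and the next component, starting at $a'$, is $s(a')-s(B)$. By (3),
$$K(y,I)=Z_\omega\big(z(y)-s(a)\big)+O(1/\lambda),\qquad Z_\omega(v)=\int_0^\omega\phi(x-v)\,dx,\tag{4}$$
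where $Z_\omega(0)=Z_\omega(\omega)=\kappa(\omega)$ and $Z'_\omega(0)=-Z'_\omega(\omega)=\Delta(\omega)$.

**Definition 2.** Along a sequence with $1/N=O(1/\lambda)$, a band $I$ of $S$ is *isolated with width* $w\in(0,\infty)$ if $\omega\to w$, $D\to0$ and $K(a,S\setminus I)\to0$.

For such a band, $\theta a/\lambda\to\xi(w)$ and $\sigma\asymp\sqrt\lambda$. Let $y_1'$ be the neighbor of $y_1$ outside $I$, and $y_0'$ the neighbor of $y_0$ inside $I$. Put $U_j=K(y_j,S\setminus I)$.

**Lemma 4.** *Let $I$ be isolated with width $w$, and write $t=t(w)$, $\Delta=\Delta(w)$. Up to errors $o(1/\sigma)$,*
$$\begin{aligned}F(y_1)&=U_1-D+t\Delta/\sigma,&\quad F(y_1')&=U_1-D-(1-t)\Delta/\sigma,\\ F(y_0)&=U_0-D-t\Delta/\sigma,&\quad F(y_0')&=U_0-D+(1-t)\Delta/\sigma.\end{aligned}\tag{5}$$
*Suppose also that $F(y_1),F(y_0')\ge0\ge F(y_1'),F(y_0)$, and fix $C$. Then eventually $F>0$ at the remaining counts of $I$, and $F<0$ at the remaining counts outside $I$ within distance $C\sigma$ of $I$.*

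*Proof.* Write $\xi=\xi(w)$. By (4), up to $o(1/\sigma)$, the values of $K(y,I)-\kappa(\omega)$ at $y=a-1,a,b,B$ are $\Delta/\sigma$ times
$$-(\xi-k+1),\qquad-(\xi-k),\qquad \xi-k+1,\qquad \xi-k .$$
Since $\gamma'(v)=2p\gamma(v)/v$ and $w\kappa=h\Delta$, the value of $\hat c/g$ is $\gamma(\sigma)-ph\Delta/\sigma$ at the first two counts and $\gamma(\sigma)+ph\Delta/\sigma$ at the last two, to the same accuracy. With Lemma 3(b), this gives (5).

Within distance $C\sigma$ of $I$, put $v=s(y)-s(a)$. By (4) and Lemma 3(b),
$$F(y)=Z_w(v)-\kappa(w)+o(1),\qquad \sigma\big(F(y+1)-F(y)\big)=Z_w'(v)+o(1).$$
The function $Z_w-\kappa(w)$ is positive on $(0,w)$, negative off $[0,w]$, and has simple zeros. So $F$ is strictly monotone for $v$ near $0$ and near $w$, and has the required sign elsewhere. ∎

**Lemma 5.** *Let $I$ be a band of a BNE with $a\asymp\lambda$, $\omega=O(1)$ and $K(y_1,S^+)\to0$. Then $K(y_1,S)=\kappa(\omega)+o(1)$. If also $1/N=O(1/\lambda)$, then $I$ is isolated, both adjacent gaps tend to infinity, and eventually $K(y_0,S^-)\ge2K(y_1,S^-)$.*

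*Proof.* The count $y_1$ is active, and $y_0$ is inactive and cheaper. Hence $K(y_1,S)\ge K(y_0,S)$.

By (4), $|Z_\omega'|\le C\omega$ and $\omega\ge1/\sigma$, we have $K(y_1,I)-K(y_0,I)=O(\omega/\sigma)$. By Lemma 3(b), $K(y_1,S^+)-K(y_0,S^+)=o(n/\sigma)=o(\omega)$. Therefore
$$K(y_0,S^-)-K(y_1,S^-)\le o(\omega).$$
For $\ell\in S^-$, multiplying $n$ ratios from (1) gives $K(y_0,\ell)/K(y_1,\ell)\ge1-O(\omega/\sigma)$. For each fixed $\eta>0$ it also gives, eventually,
$$K(y_0,\ell)/K(y_1,\ell)\ge1+c\eta\omega\qquad\text{if }|\ell-y_0|\ge\eta\sigma,\tag{6}$$
with $c$ independent of $\eta$. The counts in (6) therefore have $K(y_1,\cdot)$-mass $o(1)$. The other counts of $S^-$ have mass at most $C\eta+o(1)$. Hence $K(y_1,S^-)\to0$, which proves the first claim.

Since $F(y_1)\ge0\ge F(y_1')$, Lemma 2(d) gives $F(y_1)\to0$. If $1/N=O(1/\lambda)$, this means $D\to0$. As $\gamma(\sigma)\ge c$, the width is bounded below, so $I$ is isolated. The gaps diverge by Lemma 4. The last claim is then (6) with $\eta$ large. ∎

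## IV. Necessity of Threshold Policies

We begin with a result that holds at every signal rate.

**Theorem 1 (Costs with infinite second moment).** *If $k+2p\le0$, every BNE is a threshold equilibrium, for all $g,\theta,\lambda$ and $N$.*

*Proof.* Here $p<0$. Suppose there is a leading band $I=[a,b]$, so that $S$ has no count below $a$. At $q=1/2$, Lemma 2(c) says that $f(y)=\pi(y)K(y,I)$ satisfies
$$Bf(B)=af(a)+\frac k2\sum_{y\in I}f(y).$$
The sequence $f_0(y)=\Gamma(y+k/2)/y!$ satisfies the same relation, because $(y+1)f_0(y+1)=(y+k/2)f_0(y)$. Thus $f(B)/f_0(B)$ is a weighted average of $f/f_0$ over $I$. For some $y\in I$, therefore,
$$\frac{K(B,I)}{K(y,I)}\ge\Pi:=\prod_{j=y}^b\frac{j+k/2}{j+k}.$$
By Lemma 2(a), this remains true at the actual value of $q$. By (1), $K(B,\ell)\ge\Pi K(y,\ell)$ for $\ell>B$. Also $\hat c(B)\le\Pi\hat c(y)$, because $k+p\le k/2$. Since $\Pi<1$,
$$u(B)>\Pi u(y)\ge\Pi\hat c(y)/g\ge\hat c(B)/g .$$
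This contradicts $B\notin S$. ∎

For general costs, we first locate the leading band.

**Proposition 1.** *Along any sequence of non-threshold BNE with $\lambda\to\infty$, the leading band satisfies $a\asymp\lambda$ and $\omega=O(1)$.*

*Proof.* Let $\chi=\hat c(y_1)/\hat c(y_0)>1$. Equilibrium requires $u(y_1)\ge\chi u(y_0)$. Hence
$$K(y_1,A)>\chi K(y_0,A)\quad\text{for }A=I\text{ or for some }A=\{\ell\}\subseteq S^-.\tag{7}$$

*Case 1: $p>0$.* From $\hat c(b)\le g$ we get $b=O(\lambda)$. By (1) and Lemma 2(a),(b), each ratio $K(b,A)/K(a-1,A)$ in (7) is at most $(2q)^n=(1+\delta)^n$. Also $\chi\ge(1+1/(b+k))^n$. So $b+k>1/\delta$, and $b\asymp\lambda$.

Suppose $n/\sqrt\lambda\to\infty$. For $\ell\in S^-$, (1) gives
$$\log\frac{K(b,\ell)}{K(a-1,\ell)}\le n\delta-\frac{n^2}{4(b+k)}<0.$$
Lemma 2(b),(d) gives $K(b,I)-K(a-1,I)\le C/\sqrt\lambda$, and (3) gives $K(b,I)\to1/2$. But $\chi-1\ge n/(b+k)\gg\lambda^{-1/2}$, contradicting (7).

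*Case 2: $p<0$.* From $\hat c(a)\le g$ we get $a\ge c\lambda$. Also $\chi\ge1+n/(a+k)$.

Suppose $n/\sqrt a\to\infty$. For $\ell\in S^-$,
$$\frac{K(B,\ell)}{K(a,\ell)}\ge\prod_{y=a}^b\Big(1+\frac{B-y-k}{2(y+k)}\Big)\ge1.$$
Indeed, at most $k$ factors are below one, each is $1-O(1/a)$, and the factor $y=a$ outweighs them. At $q=1/2$ we have $P_a=P_B\to1/2$, so $P_{a+k}/P_{B+k}=1+O(a^{-1/2})$ by Lemma 2(d). By Lemma 2(a), this bounds $K(a,I)/K(B,I)$ from above. Again (7) fails, so $\omega=O(1)$.

It remains to exclude $\theta a\ge k\lambda$, that is, $\delta a\ge rk$. In that case (1) gives $K(B,\ell)\ge K(a,\ell)$ on $S^-$. To contradict (7), it suffices to show $K(B,I)\ge K(a,I)$. By Lemma 2(a) we may increase $\lambda$ until $\delta a=rk$. Lemma 2(c) and the identity $(y+1)\pi(y+1)-y\pi(y)=\pi(y)(rk-\delta y)/q$ give
$$B\pi(B)\big(K(B,I)-K(a,I)\big)=\sum_{y\in I}\pi(y)(\delta y-rk)\Big(\frac{K(a,I)}q-K(y,I)\Big).$$
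By (4), $K(y,I)/K(a,I)\le2\kappa(\omega/2)/\kappa(\omega)+o(1)\le2-c$. Since $1/q\to2$, every term is eventually nonnegative. ∎

**Theorem 2 (Small populations or small gains).** *Fix $k,p,g,\theta$ and $\varepsilon>0$. For all sufficiently large $\lambda$, every BNE is a threshold equilibrium in each of the following cases:*

*(a) $N\le(1-\varepsilon)N^*$;*

*(b) $g\theta^p<G_1$, with $N$ arbitrary.*

*Proof.* Take a sequence of non-threshold BNE. By Proposition 1, Lemma 5 applies to the leading band.

(a) Let $y$ be the cheapest inactive count, and let $A\subseteq S$ be the set of all cheaper counts. Since $u(y)\le\hat c(y)/g<\hat c(y_1)/g\le u(y_1)$,
$$K(y,A)\le K(y_1,S)=\kappa(\omega)+o(1)\le\tfrac12-c.\tag{8}$$

Let $p>0$. Then $y\ge1$, because $g/N>\hat c(0)$. If $y$ stays bounded, then $\hat c(y)\to0$ while $u(y)\ge K(y,0)\ge2^{-y-k}$, so $y$ is active. If $y\to\infty$, then $y=O(\lambda)$ and the central limit theorem gives $K(y,A)\to1/2$, contradicting (8).

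Let $p<0$. Then $y\to\infty$. If $y=o(\lambda^2)$, the central limit theorem again gives $K(y,A)\to1/2$. So $y\ge c\lambda^2$, and $\hat c(y)=O(\lambda^{-|p|})$. On the other hand, $\hat c(y)\ge g/N$ and $\hat c(\bar y)\sim g/N^*$ imply $y\le(1-c)\bar y$. Lemma 3(c) then gives $u(y)\ge K(y,A)\gg\lambda^{-|p|}$, so $y$ is active. This is a contradiction.

(b) By (a) we may assume $N\ge N^*/2$, so $1/N=O(1/\lambda)$. By Lemma 5 the leading band is isolated with some width $w$, and $U_0\ge U_1$. Then (5) and $F(y_1)\ge0\ge F(y_0)$ give $t(w)\ge0$. By (2), $g\theta^p\ge G_1$. ∎

## V. Existence of Non-Threshold Equilibria

To construct an equilibrium, it is enough to check the ends of its bands.

**Lemma 6.** *Let $N\ge(1+\varepsilon)N^*$. Let $S_0$ be a finite set whose bands are isolated with a common width $w$, uniformly. Suppose that, for every band,*
$$F(y_1),\ F(y_0'),\ -F(y_1'),\ -F(y_0)\ \ge\ c/\sqrt\lambda .$$
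*If $p>0$, then $S_0$ is eventually a strict BNE. If $p<0$, the same holds for $S_0\cup(y_*,\infty)$ with some $y_*\ge\bar y$.*

*Proof.* Let $J=\{y:\xi(w)/2\le\theta y/\lambda\le2\xi(w)\}$. Lemma 4 gives the required strict signs within distance $O(\sqrt\lambda)$ of a band. At counts of $J$ whose distance from $S_0$ is $\gg\sqrt\lambda$, we have $u\to0$ and $\hat c\ge c$. Off $J$, Chernoff's bound gives $K(y,S_0)\le e^{-c(y+\lambda)}$. For $p>0$ this completes the proof, since $\hat c(y)/g-1/N\ge1/N^*-1/N\ge c\lambda^{-p}$.

For $p<0$, define
$$\tilde F(y)=\frac1N+\Big(1-\frac1N\Big)K\big(y,S_0\cup(y,\infty)\big)-\frac{\hat c(y)}g .$$
Choose $\eta>0$ with $(1+\eta)^{|p|}<1+\varepsilon$. At $y=\lceil(1+\eta)\bar y\rceil$ we have $\hat c(y)/g-1/N\ge c/N^*=\lambda^{-|p|+o(1)}$, so $\tilde F(y)<0$ by Lemma 3(c). Since $\tilde F>0$ at all sufficiently large counts, there is a largest $y_*$ with $\tilde F(y_*)<0$.

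Compute $F$ for $S=S_0\cup(y_*,\infty)$. For $y>y_*$ we have $F(y)>\tilde F(y)\ge0$, and $F(y_*)=\tilde F(y_*)<0$. For $\max J<y<y_*$, monotonicity of $K(\cdot,(y_*,\infty))$ gives
$$F(y)\le F(y_*)+K(y,S_0)-\frac{\hat c(y)-\hat c(y+1)}g<e^{-cy}-cy^{p-1}<0.$$
For $y\le\max J$, the added half-line changes $F$ by $O(1/\lambda)$, by Markov's inequality. So the argument on $J$ is unchanged. Below $J$ we have $u\to0$ and $\hat c\ge c$. ∎

Where $\gamma(\sigma)<1/2$, let
$$W(\sigma)=\kappa^{-1}(\gamma(\sigma)),\qquad \mathcal N(\sigma)=\sigma W(\sigma).$$
Thus $\mathcal N(\sigma)$ is the real number of counts at which a band centered at $\sigma$ has zero deficit. Differentiation gives
$$\mathcal N'(\sigma)=\operatorname{sgn}(p)\Lambda(W(\sigma)),\qquad \Lambda(w)=2|p|\frac{\kappa(w)}{\phi(w)}+\operatorname{sgn}(p)\,w .\tag{9}$$
Since $(\kappa/\phi)'\ge1$, the function $\Lambda$ is positive and increasing.

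**Theorem 3 (Band equilibria).** *Suppose $g\theta^p>G_1$ and $\varepsilon>0$. For all sufficiently large $\lambda$ and all $N\ge(1+\varepsilon)N^*$, there is a strict BNE that is not a threshold equilibrium.*

*Proof.* By (2) and continuity, some $w$ has $0<t(w)<1$. Let $W(\sigma_0)=w$, and let $n$ be an integer nearest to $\mathcal N(\sigma_0)$. Shifting a band of $n$ counts by one count moves its center by $\asymp\lambda^{-1/2}$. By (9), some position has $\sigma=\sigma_0+O(1)$ and $n=\mathcal N(\sigma)+O(\lambda^{-1/2})$. For this single band, $D=O(1/\lambda)$ and $U_0=U_1=0$. Apply (5) and Lemma 6. ∎

Theorems 1 and 3 give the following characterization.

**Corollary 1.** *The game has only threshold equilibria for all $g,\theta,\lambda,N$ if and only if $\mathbf E[X^{2p}]=\infty$.*

## VI. Miscoordination with Precise Signals

A single isolated band has probability of order $\lambda^{-1/2}$. Lasting miscoordination needs bands close enough to support one another. This support must build up from zero at the leading band, and the deficits must grow with it. The slack lets the deficit grow by about $2t\Delta/\sigma$ per band, while removing one count changes it by about $\beta\Delta/\sigma$. If $2t<\beta$, rounding to whole counts blocks the growth at certain spacings.

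### A. Vanishing miscoordination

**Theorem 4 (Coordination below the second critical gain).** *If $g\theta^p<G_2$, then $\mathcal M(S)\to0$ as $\lambda\to\infty$, uniformly over $N\ge2$ and all BNE $S$.*

*Proof.* We have $\max_y\mathbf P(Y_1=y)=O(1/\lambda)$ and $\mathbf E[(Y_1-Y_2)^2]=O(\lambda)$. Under a threshold $\tau$, disagreement implies $|Y_1-\tau|\le|Y_1-Y_2|$, so its probability vanishes uniformly in $\tau$.

Now take a sequence of non-threshold BNE. We show that $\mathbf P(Y_1\in S)\to0$. By Theorem 2(a), $1/N=O(1/\lambda)$.

Number the components $I_1,I_2,\dots$ from the leading band toward cheaper counts, and give their quantities the same index. Let $d_i$ be the gap after $I_i$, with $d_0=\infty$ and $d_i=\infty$ if $I_i$ is last. Put $H_i=Q(d_i)$ and $w_i=W(\sigma_i)$.

Fix a small $\rho>0$. Call a component *in range* if its costly end lies in $[\rho\lambda,\lambda/\rho]$. The leading band is isolated and $\gamma$ decreases toward cheaper counts. Hence $c\le\gamma\le1/2-c$ at the costly ends of all components in range.

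*Step 1: propagation of large gaps.* Suppose $I_i$ is in range and $d_{i-1}\to\infty$. At its costly end $F(y_1)\to0$, so $K(y_1,I_i)\le1/2-c$. By (3), $I_i$ has bounded width. By Lemma 5, it is isolated and $d_i\to\infty$. The inequality $K(y_1,S)\ge K(y_0,S)$, the last claim of Lemma 5, and (3) give
$$\tfrac12K(y_0,S^-)\le K(y_1,S^+)+O(\lambda^{-1/2})\le H_{i-1}+O(\lambda^{-1/2}).$$
If $d_i\le\log\lambda$, the same reasoning, with $\rho/2$ in place of $\rho$, shows that $I_{i+1}$ is isolated. Then $K(y_0,S^-)\ge(1-o(1))H_i-O(\lambda^{-1/2})$. If $d_i>\log\lambda$, then $H_i$ is negligible. In both cases
$$H_i\le3H_{i-1}+O(\lambda^{-1/2}).\tag{10}$$

We claim that eventually $H_i\le\lambda^{-0.3}$ for every component in range. Otherwise, let $m$ be the first index at which this fails. By (10), $H_i=O(\lambda^{-0.3})$ for all $i\le m+1$. For these indices, (5) and the equilibrium conditions give
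$$U_{0,i}=D_i+O(\lambda^{-1/2}),\qquad U_{1,i}=D_i+O(\lambda^{-1/2}).\tag{11}$$
Hence $D_i=O(\lambda^{-0.3})$ and $\omega_i=w_i+O(\lambda^{-0.3})$.

*Step 2: deficits grow by less than one count.* For $j=0,1$ define $f_j$ by
$$f_j(Q(d))=Q(d+jw_i)-Q(d+(j+1)w_i).$$
On $[0,C\lambda^{-0.3}]$ we have $f_0'\to1$ and $f_1'\to0$ uniformly. For $i\le m$, (3) gives
$$\begin{aligned}U_{0,i}&=f_0(H_i)+f_1(H_{i-1})+o(\lambda^{-1/2}),\\ U_{1,i}&=f_0(H_{i-1})+f_1(H_i)+o(\lambda^{-1/2}).\end{aligned}\tag{12}$$
Indeed, everything beyond two gaps, or beyond one gap longer than $\log\lambda$, contributes $O(1/\lambda)$. Replacing the remaining widths by $w_i$ costs at most $\lambda^{-0.6+o(1)}$. Combining (11) and (12),
$$H_i-H_{i-1}=O(\lambda^{-1/2}),\qquad D_i=Q(d_i)-Q(d_i+2w_i)+O(\lambda^{-1/2}).\tag{13}$$

Let $l$ be the last index before $m$ with $H_l\le\lambda^{-0.4}$. By (13), $d_l\sim\sqrt{0.8\log\lambda}$ and $d_m\sim\sqrt{0.6\log\lambda}$. For $l\le i<m$ we have $d_i\asymp\sqrt{\log\lambda}$ and
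$$d_{i+1}-d_i=O(\lambda^{-0.1}),\qquad 0\le w_i-w_{i+1}=O\big(\sqrt{\log\lambda/\lambda}\big).\tag{14}$$
For these $i$, (12)–(14) give $U_{1,i+1}-U_{0,i}=o(\lambda^{-1/2})$. Use $F(y_1)\ge0$ for $I_{i+1}$ and $F(y_0)\le0$ for $I_i$ in (5). This yields
$$D_{i+1}-D_i\le\frac{2t(w_i)\Delta(w_i)+o(1)}{\sigma_i}.$$
Let $e_i=\mathcal N(\sigma_i)-n_i$. Taylor expansion gives $D_i=\phi(w_i)e_i/\sigma_i+O(\lambda^{-0.6})$, so
$$D_{i+1}-D_i=\frac{\phi(w_i)}{\sigma_i}\big(e_{i+1}-e_i+o(1)\big).\tag{15}$$
By (2), $2t<\beta$ everywhere. The $w_i$ lie in a compact subset of $(0,\infty)$. Hence there is a fixed $\eta\in(0,1/3)$ such that eventually
$$e_{i+1}-e_i\le1-3\eta,\qquad l\le i<m.\tag{16}$$

*Step 3: the rounding obstruction.* Put $T_i=\Lambda(w_i)(d_i+w_i)$. By (9),
$$e_{i+1}-e_i=(n_i-n_{i+1})-T_i+o(1),$$
and $n_i-n_{i+1}$ is an integer. So, whenever the fractional part of $T_i$ lies in $[\eta,2\eta]$, (16) forces $e_{i+1}-e_i\le-\eta/2$.

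Since $\Lambda$ is increasing and $w_l\ge w_m$, we have $T_l-T_m\ge\Lambda(w_m)(d_l-d_m)\to\infty$. By (14), the steps of $T_i$ are $o(1)$. Thus $T_i$ crosses downward through an interval $[j+\eta,j+2\eta]$ with $j\in\mathbb Z$. This gives indices $l\le i<i+L\le m$ such that $T_i,\dots,T_{i+L}$ lie in that interval, $T_{i+L}\le T_i$, and $L\to\infty$. By (15),
$$D_{i+L}-D_i\le-cL/\sqrt\lambda.\tag{17}$$

On the other hand, (14) and $T_{i+L}\le T_i$ imply
$$|w_{i+L}-w_i|\le CL\log\lambda/\sqrt\lambda,\qquad d_{i+L}-d_i\le CL\log\lambda/\sqrt\lambda .$$
The function $Q(d)-Q(d+2w)$ decreases in $d$, and its partial derivatives are at most $\lambda^{-0.3+o(1)}$ in absolute value in the region concerned. So (13) gives $D_{i+L}-D_i\ge-(o(L)+O(1))/\sqrt\lambda$. This contradicts (17) and proves the claim.

The components in range therefore have bounded widths and diverging gaps. So $S$ contains $o(\lambda)$ counts of $[\rho\lambda,\lambda/\rho]$, and
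$$\limsup\mathbf P(Y_1\in S)\le\mathbf P\big(X\notin[\rho,1/\rho]\big).$$
Let $\rho\to0$ and use $\mathcal M(S)\le2\mathbf P(Y_1\in S)$. ∎

### B. Persistent miscoordination

**Theorem 5 (Failure of coordination).** *Suppose $g\theta^p>G_3$ and $\varepsilon>0$. There is $c>0$ such that, for all sufficiently large $\lambda$ and all $N\ge(1+\varepsilon)N^*$, some strict BNE satisfies $\mathcal M(S)\ge c$.*

*Proof.* By (2), $t>\beta/2$ at some $w>w_0$, where $\beta<1$. Increasing $w$ if necessary, we obtain
$$\beta(w)/2<t(w)<1-\beta(w)/2.\tag{18}$$
We first construct an equilibrium with $M$ bands, for an arbitrary sequence $1\le M=o(\sqrt\lambda)$.

Put $\eta_i=\min(i,M-i)_+/\sqrt\lambda$ for $i\in\mathbb Z$, and $\eta=M/\sqrt\lambda$. Choose target centers by $W(\bar\sigma_1)=w$ and
$$\bar\sigma_{i+1}-\bar\sigma_i=\log(1/\eta_i),\qquad 1\le i<M.$$
The spacings tend to infinity uniformly. Their sum is $O(M\log(1/\eta))=o(\sqrt\lambda)$.

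Let $R(v)=Q(\log(1/v))$ and $R(0)=0$, so that $0\le R'(v)\le Cv$. Define
$$\mathcal U(v,\omega)=\sum_{j\ge1}\big[R(v^je^{\omega})-R(v^je^{-\omega})\big].$$
In a periodic pattern of width $\omega$ and period $\log(1/v)$, this is the Gaussian mass of all other bands as seen from an end of one band (cf. [11]). For $v\le\eta$ and bounded $\omega$, both $\mathcal U$ and its first derivatives are $O(\eta)$. Hence
$$\kappa(\bar\omega_i)+\mathcal U(\eta_i,\bar\omega_i)=\gamma(\bar\sigma_i)$$
has a solution $\bar\omega_i=w+o(1)$, and $|\bar\omega_i-\bar\omega_j|\le C|\bar\sigma_i-\bar\sigma_j|/\sqrt\lambda$.

Let $n_i$ be an integer nearest to $\bar\sigma_i\bar\omega_i$. Place a band $I_i$ of $n_i$ counts with center $\sigma_i=\bar\sigma_i+O(\lambda^{-1/2})$. These bands are isolated with width $w$, and
$$|\omega_i-\bar\omega_i|\le\frac{1/2+o(1)}{\sigma_i}.$$

We compare the Gaussian mass of $I_{i\pm j}$, seen from an end of $I_i$, with its value in the periodic pattern with parameters $(\eta_i,\bar\omega_i)$. Let $d=|\bar\sigma_{i\pm j}-\bar\sigma_i|$. There are two errors.

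- Using the target centers and the common width $\bar\omega_i$ changes distances by $O(d/\sqrt\lambda)=o(1)$. The mass changes by $O(de^{-2d}/\sqrt\lambda)=O(\eta^j/\sqrt\lambda)$.
- The number $e^{-d}$ is a product of $j$ consecutive terms of $(\eta_i)$, and differs from $\eta_i^j$ by at most $j^2\eta^{j-1}/\sqrt\lambda$. This changes the mass by $O(j^2\eta^{2j-1}/\sqrt\lambda)$. The bound also covers missing bands, for which the product is zero.

These errors sum to $O(\eta/\sqrt\lambda)$. Apply (3) to the $O(\log\lambda)$ bands with $d\le\log\lambda$ and to the two tails beyond them. This adds $O(\log\lambda/\lambda)$. Therefore $U_{0,i}$ and $U_{1,i}$ both equal $\mathcal U(\eta_i,\bar\omega_i)+o(\lambda^{-1/2})$. For $j=0,1$,
$$|U_{j,i}-D_i|=|\kappa(\omega_i)-\kappa(\bar\omega_i)|+o(\lambda^{-1/2})\le\Big(\frac{\beta(w)}2+o(1)\Big)\frac{\Delta(w)}{\sigma_i}.$$
By (5), (18) and Lemma 6, we obtain a strict BNE. It has $M$ bands in $\{\xi(w)/2\le\theta y/\lambda\le2\xi(w)\}$, each of width at least $w/2$ and with adjacent gaps at least $1$.

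An equilibrium with these properties also exists for $M=\lceil c_0\sqrt\lambda\rceil$, for some fixed $c_0>0$, all large $\lambda$ and all $N\ge(1+\varepsilon)N^*$. Otherwise, failures with $c_0=1/j$ and $\lambda_j\ge j$ would form a sequence with $M=o(\sqrt\lambda)$.

Each band contains at least $c\sqrt\lambda$ counts $y$ with $K(y,S^c)\ge c$, by (3). Each such count has probability at least $c/\lambda$. Summing over the bands gives $\mathcal M(S)\ge c$. ∎

**Corollary 2.** *If $|p|\le2$, then $G_2=G_3$, so Theorems 4 and 5 determine the critical gain for persistent miscoordination.*

*Proof.* Let $w\le w_0$ and $v=w^2/2<1$. Then $w^2\beta=2v/(e^v-1)\ge2-v$. Since $h\ge2$,
$$wh'=h-(h-1)w^2\beta\le v-(h-2)(1-v)\le w^2/2 .$$
Also $\beta'=-w\beta(1+\beta)\le-2w$. Thus $|p|h+\beta/2$ is nonincreasing on $(0,w_0]$, and so is the function whose infimum defines $G_2$. Continuity at $w_0$ finishes the proof. ∎

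### C. Numerical Examples

Numerical evaluation of the infima gives the following approximate values.

| $k$ | $p$ | $G_1$ | $G_2=G_3$ |
|---|---|---|---|
| 1 | 1 | 5.55 | 5.89 |
| 2 | 1 | 7.77 | 8.03 |
| 3 | 1 | 9.93 | 10.15 |
| 1 or 2 | −1 | ∞ | ∞ |
| 3 | −1 | 3.48 | 6.63 |

Bands also occur at small signal rates. Take $k=p=\lambda=\theta=1$, $g=9$ and $S=\{3,4\}$.

| $y$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $gK(y,S)$ | 0.296 | 0.840 | 40/27 | 2.085 | 2.561 | 2.868 |
| $\hat c(y)$ | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 |

By (1), $u(y)/\hat c(y)$ decreases for $y\ge5$. Hence activating exactly at counts 3 and 4 is a strict BNE for every $N\ge407$.

## VII. Conclusions and Future Work

For $|p|\le2$, precise signals and populations above the critical size, the pure equilibria of the Gamma-Poisson Global Game fall into three regimes according to $g\theta^p$. Below $G_1$, all are thresholds. Between $G_1$ and $G_2$, other strict equilibria exist, but the agents still agree with probability tending to one. Above $G_2$, disagreement can persist. In the quorum sensing interpretation of [1], incentives alone therefore single out threshold responses in such populations only up to the first critical gain.

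We have not treated mixed policies or the critical values themselves. For $|p|\ge3$, our results do not settle gains between $G_2$ and $G_3$ when these differ. The largest limiting value of the miscoordination also remains open.

## Appendix A: Proof of Lemma 2

(a) We use a discrete variance bound of Brascamp–Lieb type. Let $\bar\nu$ be $\nu_\alpha$ conditioned on $I$, with mean $m=m_\alpha$ and variance $V$. For $a\le\ell<b$ we have $(\ell+1)\bar\nu(\ell+1)=r(\ell+\alpha)\bar\nu(\ell)$. Multiply by $\ell+1-m$ and sum:
$$V+a(m-a)\bar\nu(a)=r(V+m+\alpha)-r(b+\alpha)(B-m)\bar\nu(b).$$
Hence $qV<r(m+\alpha)$. Now $P_{\alpha+1}/P_\alpha=q(m+\alpha)/\alpha$ and $\partial_qm=-V/r$. Therefore
$$\partial_q\log\frac{P_{\alpha+1}}{P_\alpha}=\frac1q-\frac V{r(m+\alpha)}\in\Big(0,\frac1q\Big].$$

(b) We have $m_{\alpha+1}-m_\alpha=V/(m+\alpha)<r/q$. So $\alpha(P_{\alpha+1}/P_\alpha-1)=qm_\alpha-r\alpha$ is strictly decreasing, and $P_\alpha$ is unimodal in $\alpha$.

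At $q=1/2$, $\nu_\alpha([0,j))$ is the probability that a fair coin shows $\alpha$ heads before $j$ tails. Thus $\nu_\alpha([0,j))+\nu_j([0,\alpha))=1$, and
$$P_a=\nu_a([0,B))-\tfrac12=\tfrac12-\nu_B([0,a))=P_B.$$
Consequently $P_\alpha\ge P_B$ on $[a,B]$, and $P_\alpha$ decreases from $B$ on. This proves (b).

(c) This is a discrete identity of Pohozaev type. The quantity
$$\pi(y)K(y,\ell)=\frac{\Gamma(y+\ell+k)}{y!\,\ell!}\,r^{y+\ell}q^k$$
is symmetric in $y$ and $\ell$, and
$$(y+1)\pi(y+1)K(y+1,\ell)-y\pi(y)K(y,\ell)=\big(r(y+\ell+k)-y\big)\pi(y)K(y,\ell).$$
Sum over $y,\ell\in I$, and use the symmetry to replace $\ell$ by $y$ in the coefficient.

(d) We have
$$\alpha\big(\nu_{\alpha+1}(\ell)-\nu_\alpha(\ell)\big)=-qr\,\partial_q\nu_\alpha(\ell)=(q\ell-r\alpha)\nu_\alpha(\ell).$$
Under $\nu_\alpha$, the variable $q\ell-r\alpha$ has second moment $r\alpha$. Apply the Cauchy–Schwarz inequality. ∎

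## Appendix B: Proof of Lemma 3

Counting Bernoulli trials gives
$$K(y,[m,\infty))=\mathbf P\big(\mathrm{Bin}(L,r)\ge m\big),\qquad L=y+k+m-1 .$$

(a) The normal approximation with continuity correction [14, Ch. VII] states that, uniformly in $m$ and $r\in[1/4,3/4]$,
$$\mathbf P\big(\mathrm{Bin}(L,r)\ge m\big)=Q(\zeta)+O\Big(\frac{|q-r|}{\sqrt L}+\frac1L\Big),\qquad \zeta=\frac{m-\frac12-Lr}{\sqrt{Lqr}} .$$
Here the error is $O(1/\lambda)$. For $d=s(m)-s(y)$ with $|d|\le\log\lambda$, Taylor expansion gives
$$\zeta=\frac{m-y-k+\delta L}{\sqrt{L(1-\delta^2)}}=s(m)-z(y)+O\Big(\frac{1+|d|^3}\lambda\Big).$$
The decay of $\phi$ absorbs the factor $1+|d|^3$. Larger $|d|$ follow by monotonicity in $m$.

(b) By (1), $K(y',\ell)/K(y,\ell)$ is bounded on $|\ell-y|\le C'\sqrt\lambda$ for each fixed $C'$. The $K(y',\cdot)$-mass outside this window is uniformly small when $C'$ is large. Hence $K(y',A)\to0$. The second claim follows from Lemma 2(d).

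(c) For $r\le1/2$ and $Lr\le m\le Lq$, the inequalities of Slud [15] and Hoeffding [16] state that
$$Q\Big(\frac{m-Lr}{\sqrt{Lqr}}\Big)\le\mathbf P\big(\mathrm{Bin}(L,r)\ge m\big)\le e^{-2(m-Lr)^2/L}.$$
Take $m=y+1$ and $L=2y+k$. Then $m-Lr$ and $Lq-m$ both equal $\delta y+O(1)$, which is eventually positive. Both bounds equal $\exp(-\delta^2y+o(\log\lambda))$, and $\delta^2\bar y\sim|p|\log\lambda$. ∎
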